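# Optimal Sample Complexity of Adversarially Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic regression with the $\ell_p$ loss when an adversary may move each test point within an arbitrary perturbation set. Attias and Hanneke proved that $\tilde O(dd^*/\epsilon^2)$ examples suffice, where $d$ is the fat-shattering dimension and $d^*$ is the dual dimension, which can be exponentially larger. We show that the optimal bound in terms of $d$ is $\Theta(d/\epsilon^2)$ for $p=1$ and $\Theta(d\log(1/\epsilon)/\epsilon)$ for every fixed $p>1$. These are the rates of regression without an adversary. Our learner averages members of the class, so it is proper for convex classes. The main tool is a leave-one-out inequality that retains the curvature of the loss under attack. We also obtain optimal bounds for robust $(\eta,\beta)$-regression, in the realizable and agnostic settings.

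## 1 Introduction

A predictor that is accurate on random inputs may fail when an adversary perturbs them. Robust PAC learning asks how much data is needed to prevent this. For binary classes, Montasser, Hanneke and Srebro [MHS19] showed that robust empirical risk minimization can fail, and they gave an improper learner whose sample complexity involves the dual VC dimension. Montasser [Mon26] and, independently, Hanneke and Shaeiri [HS26] recently removed the dual dimension by bagging. This paper concerns real-valued classes.

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$, let $\mathcal U(x)\ni x$ be the set of allowed perturbations of $x$, and let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$. Attias and Hanneke [AH23] studied two notions of error:

$$
\mathrm{Err}_{\ell_p}(f)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{z\in\mathcal U(x)}|f(z)-y|^p,
\qquad
\mathrm{Err}_\eta(f)=\mathbb P_{(x,y)\sim\mathcal D}\Big\{\sup_{z\in\mathcal U(x)}|f(z)-y|\ge\eta\Big\}.
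$$

They proved that excess $\ell_p$ error $\epsilon$ is attainable from $\tilde O(dd^*/\epsilon^2)$ examples. Here $d$ and $d^*$ are the primal and dual fat-shattering dimensions at scale $c\epsilon/p$. For proper learning of convex classes, their bound is $\tilde O(d^3d^*/\epsilon^5)$. To our knowledge, these remain the best bounds for general real-valued classes. They asked for better upper bounds, for lower bounds, and whether the answer depends on $p$, singling out $p=2$. We answer these questions.

**Main results.** Let $1\le p<\infty$ and $\kappa=1-1/p$.

- In Section 3 we prove the sample complexity bound
$$
O\left(\frac{d\log(2+\kappa/\epsilon)+\log(2/\delta)}{\epsilon(\epsilon+\kappa)}\right),
$$
with a learner that is proper for convex classes. A lower bound matches it up to constants, uniformly over any bounded range of $p$. For the squared loss, this removes both $d^*$ and, up to a logarithm, a factor $1/\epsilon$.
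- In Section 4 we give bounds for the same learner that use the complexity of $\mathcal H$ at all scales. They recover the non-robust rates for nonparametric classes.
- In Section 5 we treat robust $(\eta,\beta)$-regression. With $d=\mathrm{fat}(\mathcal H,c\beta)$, we obtain the optimal realizable and agnostic bounds
$$
O\left(\frac{d+\log(2/\delta)}{\epsilon}\right)
\qquad\text{and}\qquad
O\left(\frac{d+\log(2/\delta)}{\epsilon^2}\right).
$$
The corresponding bounds in [AH23] are $\tilde O(dd^*/\epsilon)$ and $\tilde O(dd^*/\epsilon^2)$.

**Technical contributions and related work.** Our starting point is the *binomial bagging* of [HS26], which trains on every subset of the sample and aggregates the results. The observation behind both [Mon26] and [HS26] is that an attack on the aggregate does not depend on the individual subsample. Our $\ell_1$ bounds and our realizable $(\eta,\beta)$ bound are fairly direct real-valued versions of the argument in [HS26]. As in both papers, high probability comes from the suffix averaging of [ACSZ23]. That technique was adapted to agnostic classification in [MQZ26]; see [HZC23] for related second-order corrections. Two of our results need further ideas.

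*Fast rates.* The agnostic bound of [HS26] is of order $1/\epsilon^2$ whenever the optimal error is a constant. Without an adversary, faster rates for curved losses come from star and midpoint estimators [Aud07, Men19, KRV22] and from offset Rademacher complexity [LRS15, Vij21]. Those analyses use a negative quadratic term that measures the distance between the estimator and a comparator. Under attack, the two functions are evaluated at different points, and the class of robust losses need not have bounded entropy. We therefore construct a midpoint rule whose offset condition is *monotone in each individual loss*. The condition then holds for all choices of attack points at once, which allows it to be combined with bagging.

*Agnostic $(\eta,\beta)$-regression.* The cutoff loss is not convex, and the usual reduction to the realizable case [DMY16, MHS19] loses logarithmic factors. We build one-sided covers from a realizable learner, as in [HKLM22, CEH+26], and select a chain through these covers by minimizing a penalized empirical error. Chaining was recently used to remove logarithms for non-robust real-valued and partial classes [AHMW26, Zou26]. Our reduction needs only a weak realizable learner for the robust loss.

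## 2 Problem Setup and Preliminaries

The class $\mathcal H$ is nonempty, and we make the usual measurability assumptions. For an example $Z=(x,y)$, write

$$
\ell(f;Z)=\sup_{z\in\mathcal U(x)}|f(z)-y|^p,
\qquad
\ell^\eta(f;Z)=\mathbb I\Big\{\sup_{z\in\mathcal U(x)}|f(z)-y|\ge\eta\Big\}.
$$

The exponent $p$ is always finite. The loss $\ell$ is convex in $f$.

**Learning models.** The learner knows $\mathcal H$ and $\mathcal U$, receives $S\sim\mathcal D^m$, and outputs $\hat f:\mathcal X\to[0,1]$. For every $\mathcal D$, it must meet the following requirement with probability at least $1-\delta$.

- *Robust regression:* the excess error $\mathcal E(\hat f)=\mathrm{Err}_{\ell_p}(\hat f)-\inf_{h\in\mathcal H}\mathrm{Err}_{\ell_p}(h)$ is at most $\epsilon$.
- *Robust $(\eta,\beta)$-regression:* $\mathrm{Err}_{\eta+\beta}(\hat f)\le\inf_{h\in\mathcal H}\mathrm{Err}_\eta(h)+\epsilon$. The realizable setting considers only distributions with $\mathrm{Err}_\eta(h)=0$ for some $h\in\mathcal H$.

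The parameters $\epsilon,\delta,\eta,\beta$ lie in $(0,1)$.

**Oracles.** A *near-minimizer* of an objective over $\mathcal H$ is a function whose value is within $1$ of the infimum. Every minimizer or near-minimizer is chosen by a fixed rule that depends only on the multiset of input examples, which may be empty.

**Complexity measures.** Points $x_1,\dots,x_k$ are $\gamma$-shattered if there are $r_1,\dots,r_k$ such that every $s\in\{\pm1\}^k$ admits an $h\in\mathcal H$ with $s_i(h(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}(\mathcal H,\gamma)$.

On $\mathbb R^t$ we use $\langle u,v\rangle=\frac1t\sum_iu_iv_i$ and the associated norm. An $s$-net of $V$ is a subset of $V$ that has a point within distance $s$ of every point of $V$. Let $\mathcal N(s,V)$ be the least size of such a net. The entropy of the *non-robust* loss class is

$$
\mathrm{Ent}(s)=\sup_{t,\ (z_i,y_i)_{i\le t}}\log\mathcal N\Big(s,\big\{(|h(z_i)-y_i|^p)_{i\le t}:h\in\mathcal H\big\}\Big).
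$$

With $\sigma$ a vector of independent uniform signs, the worst-case Rademacher complexity is

$$
\mathfrak R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i).
$$

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. For a sequence $T$, the sequence $T^{-i}$ omits the $i$-th entry, and $T_{<t}$, $T_{\le t}$ are prefixes. Let $I_m$ be the set of integers in $(m/2,m]$. Medians are pointwise lower medians. Finally, put

$$
\Phi_\lambda(w)=w+\lambda w^2 .
$$

For $0\le\lambda\le1/2$, this function is nondecreasing, convex and $2$-Lipschitz on $[-1,1]$.

## 3 Robust Regression

**Theorem 3.1.** *For every $\mathcal H$, every $\mathcal U$ and every $p\in[1,\infty)$, Algorithm 1 satisfies $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$ whenever*

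$$
m\ge C\,\frac{\mathrm{fat}(\mathcal H,c\epsilon/p)\log(2+\kappa/\epsilon)+\log(2/\delta)}{\epsilon(\epsilon+\kappa)},
\qquad \kappa=1-\frac1p .
$$

**Remark.** The output is a finite convex combination of members of $\mathcal H$, so the learner is proper when $\mathcal H$ is convex. It does not need to know $\epsilon$, $\delta$ or the dimension. Since $\log(2+x)\le1+x$, the bound never exceeds $O((d+\log(2/\delta))/\epsilon^2)$.

**Theorem 3.2 (Lower bound).** *Let $p\in[1,\infty)$, $d\ge1$, $\delta\le1/8$ and $\bar\epsilon:=2^p\epsilon\le2^{-16}$. There is a finite class with $\mathrm{fat}(\mathcal H,\gamma)\le d$ for all $\gamma>0$ for which, even with $\mathcal U(x)=\{x\}$, every learner needs*

$$
m\ge c\,\frac{d\log(2+\kappa/\bar\epsilon)+\log(2/\delta)}{\bar\epsilon(\bar\epsilon+\kappa)} .
$$

Thus, for small $\epsilon$ and $\delta$, the worst-case sample complexity over classes of dimension $d$ is

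$$
\Theta\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)\ \text{ for }p=1,
\qquad
\Theta_p\left(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)\ \text{ for }p>1.
$$

The lower bound adapts the bounded-noise construction of [MN06]. For $p=2$, the need for the logarithm was shown in [RST17]. Appendix D gives a proof for all $p$.

From now on, set

$$
a=\frac{\kappa}{128},\qquad b=\frac{\kappa}{16},\qquad \mu(u,v)=\frac{u+v}{2}-b(u-v)^2 .
$$

> **Algorithm 1: Bagged Midpoint Regressor**
>
> **Input:** $\mathcal H$, $\mathcal U$, $p$, and a sample $S$ of size $m$.
>
> 1. For a subsample $A$, let $g_A\in\mathcal H$ be a near-minimizer of $\sum_{Z\in A}\ell(h;Z)$.
> 2. Let $g'_A\in\mathcal H$ be a near-minimizer of $\sum_{Z\in A}\big[\ell(h;Z)-b\,(\ell(h;Z)-\ell(g_A;Z))^2\big]$.
> 3. For a sequence $T$, let $B(T)$ be the average of $(g_A+g'_A)/2$ over all $2^{|T|}$ subsamples $A$ of $T$.
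>
> **Output:** $\hat f=\frac1{|I_m|}\sum_{t\in I_m}B(S_{<t})$.

The next result reduces the analysis to a process that involves only one perturbation of each example.

**Theorem 3.3 (Offset leave-one-out inequality).** *Let $T=(Z_1,\dots,Z_t)$ be any sequence of examples $Z_i=(x_i,y_i)$, and let $h\in\mathcal H$. There are points $z_i\in\mathcal U(x_i)$ such that*

$$
\frac1t\sum_{i=1}^t\Phi_a\big(\ell(B(T^{-i});Z_i)-\ell(h;Z_i)\big)
\le\frac3t+2\,\mathbb E\sup_{v\in V}\Big[\langle\sigma,v\rangle-\frac a4\|v\|^2\Big].
$$

*Here $V$ consists of the vectors $\big(\Phi_{3a/2}(\Delta_i(g,g'))\big)_{i\le t}$ for $g,g'\in\mathcal H$, where*

$$
\Delta_i(g,g')=\mu\big(|g(z_i)-y_i|^p,\ |g'(z_i)-y_i|^p\big)-\ell(h;Z_i).
$$

**Proof overview and algorithm outline.** Appendices B and C contain the full proofs.

1. Step 2 looks for a function whose total loss is small but whose individual losses differ from those of $g_A$. By curvature, the midpoint of the two functions beats every $h\in\mathcal H$ on $A$ by a quadratic margin, up to the optimization tolerance.
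2. We express this margin through $\mu$ and $\Phi_{2a}$. Both are nondecreasing, so the inequality survives when the robust losses of $g_A$ and $g'_A$ are replaced by their losses at arbitrary perturbations. The comparator keeps its robust loss throughout.
3. For each $i$, we fix an attack $z_i$ on $B(T^{-i})$. These points do not depend on $A$. Comparing the indices outside a random $A$ with those inside it produces the signs $\sigma_i$, and part of the margin remains as the negative term in Theorem 3.3.
4. Chaining bounds the resulting process by the non-robust entropy. The quadratic term on the left side of Theorem 3.3 pays for the passage to high probability.

## 4 Improved Sample Complexity for Nonparametric Classes

When the dimension grows quickly as the scale decreases, a bound at a single scale is wasteful. Algorithm 1 also satisfies the following two bounds, proved in Appendix C.

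**Theorem 4.1.** *For any $0<\alpha\le\gamma\le1$, with probability at least $1-\delta$,*

$$
\mathcal E(\hat f)\lesssim\alpha+\kappa\gamma^2+\frac{\mathrm{Ent}(\gamma)+\log(2/\delta)}{(\kappa+\alpha)m}+\frac1{\sqrt m}\int_{\alpha/4}^{\gamma}\sqrt{\mathrm{Ent}(s)}\,ds .
$$

For example, fix $p>1$ and $\delta$, suppose that $\mathrm{Ent}(s)=O(s^{-q})$, and take $\gamma=m^{-1/(2+q)}$. For $0<q<2$, the choice $\alpha=\gamma^2$ gives excess error $O(m^{-2/(2+q)})$. For $q>2$, the choice $\alpha=m^{-1/q}$ gives $O(m^{-1/q})$. These are the rates obtained in [RST17] for the squared loss without an adversary.

**Theorem 4.2.** *For $p=1$, with probability at least $1-\delta$,*

$$
\mathcal E(\hat f)\le4\,\mathfrak R_m(\mathcal H)+C\sqrt{\frac{\log(2/\delta)}m}.
$$

Consider the functions $x\mapsto(1+w\cdot x)/2$, with $w$ and $x$ in the unit ball of an infinite-dimensional Hilbert space. Here $\mathfrak R_m\le1/(2\sqrt m)$, so $O(\epsilon^{-2})$ examples suffice for proper learning under any $\mathcal U$. Both $d$ and $d^*$ are of order $\epsilon^{-2}$, so the better bound of [AH23] is $\tilde O(\epsilon^{-6})$.

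## 5 Robust $(\eta,\beta)$-Regression

For a subsample $A$, let $h_A\in\mathcal H$ minimize $\sum_{Z\in A}\ell^\eta(h;Z)$. Let $M(T)$ be the median of $h_A$ over all subsamples $A$ of $T$. In this section $d=\mathrm{fat}(\mathcal H,c\beta)$. The proofs are in Appendix E.

**Theorem 5.1.** *In the realizable setting, the median of the functions $M(S_{<t})$, $t\in I_m$, has sample complexity $O\big((d+\log(2/\delta))/\epsilon\big)$.*

**Agnostic setting.** We use $M$ as a weak learner. Below, $C_0$ is the constant in Lemma E.1.

**Theorem 5.2.** *Algorithm 2, run with accuracy $c\epsilon$, solves agnostic robust $(\eta,\beta)$-regression with sample complexity $O\big((d+\log(2/\delta))/\epsilon^2\big)$.*

> **Algorithm 2: Chained Median Regressor**
>
> **Parameters:** accuracy $\epsilon\le1/8$, $m_0=\lceil4C_0d+\log(2/\delta)\rceil$ and $K=\lceil\log_2(1/\epsilon)\rceil$. For $1\le k\le K$, set $m_k=3\cdot4^km_0$ and $\lambda_k=\epsilon2^{k/2}$.
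>
> **Input:** independent samples $S$ and $S'$, of sizes $m_K$ and $n=\lceil m_0/\epsilon^2\rceil$.
>
> 1. Let $\mathcal G_k$ consist of all medians of $M(A_1),\dots,M(A_{6k})$, where each $A_r$ is a multiset of $m_0$ examples from $S_{\le m_k}$.
> 2. A *chain* is a sequence $(g_1,\dots,g_j)$ with $1\le j\le K$ and $g_k\in\mathcal G_k$. With the convention $\ell^{\eta+\beta}(g_0;\cdot)=0$, its score on an example is
> $$Q(Z)=\sum_{k=1}^j\Phi_{\lambda_k}\big(\ell^{\eta+\beta}(g_k;Z)-\ell^{\eta+\beta}(g_{k-1};Z)\big).$$
> 3. Find a chain with the smallest average score on $S'$.
>
> **Output:** the last function of this chain.

Fix a comparator $h$. With high probability, some $g_k\in\mathcal G_k$ is accurate wherever $h$ is, except on a set of mass $O(2^{-k})$. This guarantee is one-sided, so the losses of $g_k$ and $h$ need not be close, and ordinary chaining does not apply. However, at the first level where they are far apart, $g_k$ must be better than $h$. We stop the chain there, and the improvement pays for its last link.

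**Remark.** Both theorems are optimal in the worst case when $\eta+\beta\le1/2$. Take binary labels, $\mathcal U(x)=\{x\}$, and a binary class of VC dimension $d\ge2$. Rounding the output gives an ordinary PAC learner, so the lower bounds of [AB99, Chapter 5] apply.

## 6 Discussion

In the worst case over classes of a given fat-shattering dimension, test-time perturbations do not change the order of the sample complexity of regression. Several questions remain.

(i) Our bounds match for $p$ in any bounded range. The dependence on $p$ as $p\to\infty$ is not determined.

(ii) We have not optimized the constant $c$ in the scale. The methods of [AHMW26] may help.

(iii) Our algorithms solve exponentially many optimization problems. The oracle complexity of robust classification is studied in [Mon26], and the corresponding question for fast rates in regression is open.

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
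- [ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.
- [AH23] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML 2023.
- [AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- [Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.
- [CEH+26] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. 2026.
- [DMY16] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS 2016.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- [HS26] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
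- [HZC23] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588.
- [KRV22] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [Men19] S. Mendelson. An unrestricted learning procedure. J. ACM, 2019.
- [MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.
- [Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- [MQZ26] M. Engelund Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
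- [MV03] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Invent. Math., 2003.
- [RST17] A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. Bernoulli, 2017.
- [Vij21] S. Vijaykumar. Localization, convexity, and star aggregation. arXiv:2105.08866.
- [Zou26] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

## A Auxiliary Results

We use the following result [MV03, Theorem 1]. If $V\subseteq[0,1]^t$ is viewed as a class of functions on $[t]$, then for $0<s\le1$,

$$
\log\mathcal N(s,V)\le C\,\mathrm{fat}(V,cs)\log(2/s).
$$

**Lemma A.1 (Entropy).** *Let $\phi_1,\dots,\phi_t:[0,1]\to[0,1]$ be monotone and $L$-Lipschitz, let $z_1,\dots,z_t\in\mathcal X$, and let $V=\{(\phi_i(h(z_i)))_i:h\in\mathcal H\}$. For $0<s\le1$,*

$$
\log\mathcal N(s,V)\le C\,\mathrm{fat}(\mathcal H,cs/L)\log(2/s).
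$$

*Moreover, $\mathrm{Ent}(s)\le C\,\mathrm{fat}(\mathcal H,cs/p)\log(2/s)$.*

**Proof.** Suppose that $V$ $\gamma$-shatters a set $J\subseteq[t]$ with witnesses $r_i$. For $i\in J$, the sets $\{\phi_i\ge r_i+\gamma\}$ and $\{\phi_i\le r_i-\gamma\}$ are nonempty intervals at distance at least $2\gamma/L$. With the midpoints of these gaps as witnesses, $\mathcal H$ realizes every sign pattern on $(z_i)_{i\in J}$ with margin $\gamma/L$. In particular, these points are distinct. Hence $\mathrm{fat}(V,\gamma)\le\mathrm{fat}(\mathcal H,\gamma/L)$, and the first claim follows.

For the second claim, write $|u-y|^p=(u-y)_+^p+(y-u)_+^p$. Both terms are monotone and $p$-Lipschitz. Sums of elements of two $(s/4)$-nets cover the loss class at radius $s/2$. Choosing a member of the class in each ball that meets it gives an $s$-net. ∎

For finite $V\subset\mathbb R^t$ and $\nu>0$, we have the standard maximal inequalities

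$$
\mathbb E\max_{v\in V}\langle\sigma,v\rangle\le\max_{v\in V}\|v\|\sqrt{\frac{2\log|V|}t},
\qquad
\mathbb E\max_{v\in V}\big[\langle\sigma,v\rangle-\nu\|v\|^2\big]\le\frac{\log|V|}{2\nu t}.
\tag{1}
$$

Both follow from Jensen's inequality and $\mathbb E e^{\lambda t\langle\sigma,v\rangle}\le e^{\lambda^2t\|v\|^2/2}$. For the second, take $\lambda=2\nu$.

**Lemma A.2.** *Let $W_1,\dots,W_n\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $0<\lambda\le1/2$. With probability at least $1-\delta$,*

$$
\sum_t\mathbb E[W_t\mid\mathcal F_{t-1}]\le\sum_t\Phi_\lambda(W_t)+\frac{\log(1/\delta)}\lambda .
$$

**Proof.** For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. Taking $x=-\lambda W_t$ gives

$$
\mathbb E\big[e^{-\lambda\Phi_\lambda(W_t)}\mid\mathcal F_{t-1}\big]\le e^{-\lambda\mathbb E[W_t\mid\mathcal F_{t-1}]}.
$$

So $\exp\big(\lambda\sum_t(\mathbb E[W_t\mid\mathcal F_{t-1}]-\Phi_\lambda(W_t))\big)$ has mean at most $1$. Apply Markov's inequality. ∎

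The next lemma is the forward and reverse martingale argument of [ACSZ23], in a form that allows signed losses.

**Lemma A.3 (From leave-one-out to high probability).** *Let $F$ be a learning rule that ignores the order of its input. Let $w(f,Z)\in[-1,1]$, $0<\theta\le1$ and $\rho\in\mathbb R$. Suppose that $S=(Z_1,\dots,Z_m)\sim\mathcal D^m$ almost surely satisfies*

$$
\frac1t\sum_{i\le t}\Phi_\theta\big(w(F(S_{\le t}^{-i}),Z_i)\big)\le\rho\qquad\text{for all }t\in I_m .
$$

*Then, with probability at least $1-\delta$,*

$$
\frac1{|I_m|}\sum_{t\in I_m}\mathbb E_{Z\sim\mathcal D}\,w(F(S_{<t}),Z)\le\rho+\frac{12\log(2/\delta)}{\theta m}.
$$

**Proof.** Put $\lambda=\theta/3$, $W_t=w(F(S_{<t}),Z_t)$ and $Y_t=\Phi_\lambda(W_t)$. By Lemma A.2, with probability at least $1-\delta/2$,

$$
\sum_{t\in I_m}\mathbb E_Z\,w(F(S_{<t}),Z)\le\sum_{t\in I_m}Y_t+\frac{\log(2/\delta)}{\lambda}.
$$

We have $Y_t^2\le(1+\lambda)^2W_t^2\le2W_t^2$ and $\lambda Y_t\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,

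$$
e^{\lambda Y_t}\le1+\lambda\Phi_\theta(W_t).
$$

Let $\mathcal B_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_m$. Given $\mathcal B_t$, the example $Z_t$ is uniform on that multiset. The hypothesis therefore gives $\mathbb E[e^{\lambda Y_t}\mid\mathcal B_t]\le e^{\lambda\rho}$.

Every $Y_s$ with $s>t$ is $\mathcal B_t$-measurable, because $F$ ignores order. Conditioning on $\mathcal B_t$ in increasing order of $t$ yields

$$
\mathbb E\exp\Big(\lambda\sum_{t\in I_m}Y_t\Big)\le e^{\lambda\rho|I_m|}.
$$

Thus $\sum_{t\in I_m}Y_t\le\rho|I_m|+\log(2/\delta)/\lambda$ with probability at least $1-\delta/2$. Combine the two bounds and use $|I_m|\ge m/2$. ∎

## B Proof of Theorem 3.3: The Offset Leave-One-Out Inequality

Both partial derivatives of $\mu$ lie in $[3/8,5/8]$ on $[0,1]^2$. So $\mu$ is nondecreasing and $1$-Lipschitz in each argument. Since $\mu(u,u)=u$, the value $\mu(u,v)$ lies between $u$ and $v$.

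**Lemma B.1 (Curvature).** *For $s,s',y\in[0,1]$,*

$$
\Big|\frac{s+s'}2-y\Big|^p\le\mu\big(|s-y|^p,|s'-y|^p\big).
$$

**Proof.** For $p=1$ this is the triangle inequality. For $p>1$, the function $r\mapsto e^{-\kappa r^p}$ is decreasing. It is also concave on $[0,1]$, since its second derivative is $(p-1)^2r^{p-2}(r^p-1)e^{-\kappa r^p}$. With $u=|s-y|^p$ and $v=|s'-y|^p$, it follows that

$$
\Big|\frac{s+s'}2-y\Big|^p\le-\frac1\kappa\log\frac{e^{-\kappa u}+e^{-\kappa v}}2=\frac{u+v}2-\frac1\kappa\log\cosh\frac{\kappa(u-v)}2 .
$$

Now use $\log\cosh x\ge x^2/4$ for $|x|\le1$. ∎

**Lemma B.2 (Monotone offset condition).** *For every subsample $A$ and every $h\in\mathcal H$,*

$$
\sum_{Z\in A}\Phi_{2a}\Big(\mu\big(\ell(g_A;Z),\ell(g'_A;Z)\big)-\ell(h;Z)\Big)\le1 .
$$

**Proof.** Let $u_i,v_i,w_i$ be the robust losses of $g_A,g'_A,h$ on the $i$-th example of $A$, and let $\mu_i=\mu(u_i,v_i)$. Steps 1 and 2 of Algorithm 1 give

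$$
\sum_iu_i\le\sum_iw_i+1,
\qquad
\sum_i\big[v_i-b(v_i-u_i)^2\big]\le\sum_i\big[w_i-b(w_i-u_i)^2\big]+1 .
$$

Average these inequalities and substitute $(u_i+v_i)/2=\mu_i+b(u_i-v_i)^2$. This gives

$$
\sum_i(\mu_i-w_i)+\frac b2\sum_i\big[(u_i-v_i)^2+(u_i-w_i)^2\big]\le1 .
$$

Since $\mu_i$ lies between $u_i$ and $v_i$, we have $(\mu_i-w_i)^2\le2(u_i-v_i)^2+2(u_i-w_i)^2$. The claim follows because $b/4=2a$. ∎

**Proof of Theorem 3.3.** For each $i$, choose $z_i\in\mathcal U(x_i)$ with

$$
|B(T^{-i})(z_i)-y_i|^p\ge\ell(B(T^{-i});Z_i)-\frac1{2t}.
$$

After fixing these points, draw $\sigma$ and let $A=\{i:\sigma_i=-1\}$, which we identify with a subsample. Write $\Delta_i=\Delta_i(g_A,g'_A)\in[-1,1]$.

*Omitted examples.* The function $B(T^{-i})$ is the conditional mean of $(g_A+g'_A)/2$ given $i\notin A$. Jensen's inequality and Lemma B.1 give

$$
\ell(B(T^{-i});Z_i)-\ell(h;Z_i)\le\mathbb E[\Delta_i\mid i\notin A]+\frac1{2t}.
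$$

The function $\Phi_a$ is nondecreasing, $2$-Lipschitz and convex, and $\mathbb P\{i\notin A\}=1/2$. Therefore

$$
\sum_i\Phi_a\big(\ell(B(T^{-i});Z_i)-\ell(h;Z_i)\big)\le1+2\,\mathbb E\sum_{i\notin A}\Phi_a(\Delta_i).
\tag{2}
$$

*Retained examples.* Every function $g$ satisfies $|g(z_i)-y_i|^p\le\ell(g;Z_i)$. By Lemma B.2 and the monotonicity of $\mu$ and $\Phi_{2a}$,

$$
\sum_{i\in A}\Phi_{2a}(\Delta_i)\le1\qquad\text{for every }A.
$$

*Combining the two.* The right side of (2) is thus at most

$$
3+2\,\mathbb E\Big[\sum_{i\notin A}\Phi_a(\Delta_i)-\sum_{i\in A}\Phi_{2a}(\Delta_i)\Big]
=3+2\,\mathbb E\sum_i\Big[\sigma_i\Phi_{3a/2}(\Delta_i)-\frac a2\Delta_i^2\Big].
$$

The vector with entries $v_i=\Phi_{3a/2}(\Delta_i)$ belongs to $V$, and $v_i^2\le(1+3a/2)^2\Delta_i^2\le2\Delta_i^2$. Take the supremum over $V$ and divide by $t$. ∎

## C Proofs for Sections 3 and 4: Upper Bounds

**Proof of Theorem 4.1.** We may assume that the right side of the bound is finite. Fix $h\in\mathcal H$ whose error is within $\alpha$ of the infimum, and put $\theta=(\kappa+\alpha)/128$. Fix a sequence $T$ of length $t\in I_m$, and let $V$ be as in Theorem 3.3.

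*Nets.* The function $\mu$ is $1$-Lipschitz in each argument, and $\Phi_{3a/2}$ is $2$-Lipschitz. The numbers $\ell(h;Z_i)$ are fixed. Hence

$$
\log\mathcal N(4s,V)\le2\,\mathrm{Ent}(s).
$$

Let $\gamma_j=2^{-j}\gamma$, and let $J\ge0$ be the least index with $\gamma_J\le\alpha$. Then $\gamma_J>\alpha/2$. Let $\pi_jv$ be a point nearest to $v$ in a smallest $4\gamma_j$-net of $V$.

*Fine scales.* We have $\langle\sigma,v-\pi_Jv\rangle\le4\alpha$. For $1\le j\le J$, the differences $\pi_jv-\pi_{j-1}v$ have norm at most $12\gamma_j$ and take at most $e^{4\mathrm{Ent}(\gamma_j)}$ values. By (1), and since $\mathrm{Ent}$ is nonincreasing,

$$
\mathbb E\sup_{v\in V}\langle\sigma,v-\pi_0v\rangle
\le4\alpha+\sum_{j=1}^J12\gamma_j\sqrt{\frac{8\,\mathrm{Ent}(\gamma_j)}t}
\lesssim\alpha+\frac1{\sqrt t}\int_{\alpha/4}^\gamma\sqrt{\mathrm{Ent}(s)}\,ds .
$$

*The coarsest scale.* Since $\|v\|^2\le2$ and $\|\pi_0v\|^2\le2\|v\|^2+32\gamma^2$,

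$$
-\frac a4\|v\|^2\le\alpha-\frac\theta4\|v\|^2\le\alpha+4\theta\gamma^2-\frac\theta8\|\pi_0v\|^2 .
$$

The second inequality in (1) gives

$$
\mathbb E\sup_{v\in V}\Big[\langle\sigma,\pi_0v\rangle-\frac\theta8\|\pi_0v\|^2\Big]\le\frac{8\,\mathrm{Ent}(\gamma)}{\theta t}.
$$

*Generalization bound.* On $[-1,1]$ we have $\Phi_\theta\le\Phi_a+\alpha$. Theorem 3.3 and the estimates above therefore verify the hypothesis of Lemma A.3 for $F=B$ and $w(f,Z)=\ell(f;Z)-\ell(h;Z)$, with

$$
\rho=C\left(\alpha+\kappa\gamma^2+\frac{\mathrm{Ent}(\gamma)+1}{\theta m}+\frac1{\sqrt m}\int_{\alpha/4}^\gamma\sqrt{\mathrm{Ent}(s)}\,ds\right).
$$

By convexity, $\mathrm{Err}_{\ell_p}(\hat f)$ is at most the average of $\mathrm{Err}_{\ell_p}(B(S_{<t}))$ over $t\in I_m$. Lemma A.3 now gives the theorem. ∎

**Proof of Theorem 3.1.** Let $\alpha=c_1\epsilon$ for a small universal constant $c_1\le1/2$, and let $\gamma=\sqrt{\alpha/(\kappa+\alpha)}$. Then $\alpha\le\gamma\le1$ and $\kappa\gamma^2\le\alpha$.

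Put $d=\mathrm{fat}(\mathcal H,c\epsilon/p)$, with $c$ small enough in terms of $c_1$, and put $\Lambda=\log(2/\gamma)$. Lemma A.1 gives $\mathrm{Ent}(s)\lesssim d\log(2/s)$ for $\alpha/4\le s\le1$. Up to a constant, the integral term in Theorem 4.1 is therefore at most

$$
\gamma\sqrt{\frac{d\Lambda}m}=\sqrt{\alpha\cdot\frac{d\Lambda}{(\kappa+\alpha)m}}\le\alpha+\frac{d\Lambda}{(\kappa+\alpha)m}.
$$

So, with probability at least $1-\delta$,

$$
\mathcal E(\hat f)\le C'\alpha+C'\,\frac{d\Lambda+\log(2/\delta)}{(\kappa+\alpha)m},
$$

where $C'$ does not depend on $c_1$. Choose $c_1\le1/(2C')$. Then $\Lambda\lesssim\log(2+\kappa/\epsilon)$ and $\kappa+\alpha\ge c_1(\kappa+\epsilon)$. Both terms are at most $\epsilon/2$ for the stated sample size. ∎

**Proof of Theorem 4.2.** We may assume that $\theta:=\sqrt{\log(2/\delta)/m}\le1$. Fix $h$ whose error is within $1/m$ of the infimum. For $p=1$ we have $a=b=0$, so in Theorem 3.3,

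$$
\mathbb E\sup_{v\in V}\langle\sigma,v\rangle=\mathbb E\sup_{g\in\mathcal H}\frac1t\sum_i\sigma_i|g(z_i)-y_i|\le\mathfrak R_t(\mathcal H).
$$

The last step is the contraction inequality for Rademacher averages. By Jensen's inequality, $t\,\mathfrak R_t$ is nondecreasing in $t$, so $\mathfrak R_t\le2\mathfrak R_m$ for $t\in I_m$.

Since $\Phi_\theta(w)\le w+\theta$ on $[-1,1]$, Lemma A.3 applies with $\rho=4\mathfrak R_m+6/m+\theta$. Convexity of the robust error finishes the proof. ∎

## D Proof of Theorem 3.2: Lower Bound

Set

$$
\epsilon'=16\bar\epsilon,\qquad \theta=\frac\kappa4+2^{10}\epsilon'\le\frac12,\qquad N=\Big\lfloor\frac\theta{4\epsilon'}\Big\rfloor\ge256 .
$$

Let $\mathcal X=[d]\times[N]$. For $J\in[N]^d$, let $s_J(i,j)=1$ if $j=J_i$, and $s_J(i,j)=-1$ otherwise. Under $\mathcal D_J$, the point $x$ is uniform and $y\in\{0,1\}$ has conditional mean $(1+\theta s_J(x))/2$.

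**The class.** For $u\in[-1,1]$, the prediction $(1+s_J(x)u)/2$ has conditional risk $2^{-p}\varphi(u)$, where

$$
\varphi(u)=\frac{1+\theta}2(1-u)^p+\frac{1-\theta}2(1+u)^p .
$$

This function is convex, with $\varphi(0)=1$ and $\varphi'(0)=-p\theta$. Hence $\varphi\ge1$ on $[-1,0]$. On $[0,1/(8p)]$ we have $\varphi''\le2\kappa p^2$, so

$$
\varphi\Big(\frac1{8p}\Big)\le1-\frac\theta8+\frac\kappa{64}\le1-\frac\theta{16}.
$$

Let $u^*>0$ minimize $\varphi$, and let $\mathcal H$ consist of the functions $h_J=(1+s_Ju^*)/2$. Each $h_J$ is pointwise optimal for $\mathcal D_J$. No member of $\mathcal H$ takes its larger value twice in the same row, so $\mathrm{fat}(\mathcal H,\gamma)\le d$ for all $\gamma>0$.

**Reduction to testing.** Say that $f$ *succeeds for $J$* if its excess error under $\mathcal D_J$ is at most $\epsilon$. Let $s_f(x)=1$ if $f(x)>1/2$, and $s_f(x)=-1$ otherwise.

Wherever $s_f\ne s_J$, the conditional excess risk is at least $2^{-p}\theta/16$. So if $f$ succeeds for $J$, there are at most $dN\epsilon'/\theta\le d/4$ such points. If $f$ succeeds for both $J$ and $J'$, then $s_J$ and $s_{J'}$ differ in at most $d/2$ points, and hence $J$ and $J'$ differ in at most $d/4$ coordinates. A given $f$ therefore succeeds for at most $2^dN^{d/4}\le N^{3d/8}$ indices $J$.

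**The dimension term.** Let $J$ be uniform, and let $\mathcal D_0$ be the distribution with all signs equal to $-1$. Then

$$
I(J;S)\le m\max_J\mathrm{KL}(\mathcal D_J\|\mathcal D_0)=\frac{m\theta}N\log\frac{1+\theta}{1-\theta}\le\frac{4m\theta^2}N .
$$

By Fano's inequality, the success probability is at most $(I(J;S)+\log2)/(\frac58d\log N)$. If it is at least $1/2$, then $I(J;S)\ge\frac3{16}d\log N$. Thus $m\gtrsim dN\log N/\theta^2$.

**The confidence term.** No $f$ succeeds for both $J=(1,\dots,1)$ and $J'=(2,\dots,2)$, and $\mathrm{KL}(\mathcal D_J\|\mathcal D_{J'})\le8\theta^2/N$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-8m\theta^2/N}$. For $\delta\le1/8$, this implies $m\gtrsim N\log(2/\delta)/\theta^2$.

Finally, $N/\theta^2\ge1/(8\epsilon'\theta)\gtrsim1/(\bar\epsilon(\bar\epsilon+\kappa))$ and $\log N\gtrsim\log(2+\kappa/\bar\epsilon)$. ∎

## E Proofs for Section 5: Robust $(\eta,\beta)$-Regression

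Say that $f$ *errs* on $Z$ if $\ell^{\eta+\beta}(f;Z)=1$. A median of finitely many functions errs on $Z=(x,y)$ only if at least half of them do. Indeed, otherwise there is an $r<\eta+\beta$ such that more than half of the functions map $\mathcal U(x)$ into $[y-r,y+r]$, and then so does their median.

### E.1 Realizable

**Lemma E.1.** *There is a universal constant $C_0$ with the following property. If some $h\in\mathcal H$ has zero $\ell^\eta$ loss on $T=(Z_1,\dots,Z_t)$, then $M(T^{-i})$ errs on $Z_i$ for at most $C_0d$ indices $i$.*

**Proof.** Let $R$ be the set of these indices, and assume that it is nonempty. For $i\in R$, choose $z_i\in\mathcal U(x_i)$ and $s_i\in\{\pm1\}$ with

$$
s_i\big(M(T^{-i})(z_i)-y_i\big)\ge\eta+\beta/2 .
$$

Define the monotone, $(2/\beta)$-Lipschitz functions

$$
\phi_i(u)=\min\Big\{1,\ \frac2\beta\big(s_i(u-y_i)-\eta\big)_+\Big\},
$$

and let $V=\{(\phi_i(g(z_i)))_{i\in R}:g\in\mathcal H\}$.

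Draw $\sigma$ and let $A=\{i:\sigma_i=-1\}$. For $i\in R\cap A$, realizability gives $\phi_i(h_A(z_i))=0$. Given $i\notin A$, the definition of the median gives $\phi_i(h_A(z_i))=1$ with probability at least $1/2$. So $\mathbb E[\sigma_i\phi_i(h_A(z_i))]\ge1/4$ for all $i\in R$. Passing to a $(1/8)$-net and applying (1),

$$
\frac14\le\mathbb E\sup_{v\in V}\frac1{|R|}\sum_{i\in R}\sigma_iv_i\le\frac18+\sqrt{\frac{2\log\mathcal N(1/8,V)}{|R|}} .
$$

Hence $|R|\le128\log\mathcal N(1/8,V)\le C_0d$, by Lemma A.1. ∎

**Proof of Theorem 5.1.** Apply Lemma A.3 with $F=M$, $w=\ell^{\eta+\beta}$ and $\theta=1$. Here $\Phi_1(w)=2w$, so Lemma E.1 allows $\rho=4C_0d/m$. With probability at least $1-\delta$, the average error of the functions $M(S_{<t})$ is at most $(4C_0d+12\log(2/\delta))/m$. The error of their median is at most twice this. ∎

### E.2 Agnostic

**Proof of Theorem 5.2.** We show that Algorithm 2 with accuracy $\epsilon$ has excess error $O(\epsilon)$. Since $2^K\le2/\epsilon$, it uses $O(m_0/\epsilon^2)$ examples. Also $\lambda_k\le\sqrt{2\epsilon}\le1/2$ and $\sum_k\lambda_k\le2$.

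Fix $h\in\mathcal H$ with $\mathrm{Err}_\eta(h)$ within $\epsilon$ of the infimum. Call $Z$ *good* if $\ell^\eta(h;Z)=0$. For a function $g$, let

$$
\tau(g)=\mathbb P\{Z\text{ is good and }g\text{ errs}\},
\qquad
\xi(g)=\mathbb P\{Z\text{ is not good and }g\text{ does not err}\}.
$$

Then $\mathrm{Err}_{\eta+\beta}(g)=\mathrm{Err}_\eta(h)+\tau(g)-\xi(g)$. The losses $\ell^{\eta+\beta}(g;Z)$ and $\ell^\eta(h;Z)$ differ with probability $\tau(g)+\xi(g)$.

**One-sided covers.** Let $P$ be a distribution on finitely many good examples. By Lemma E.1 and exchangeability, $M$ trained on $m_0$ draws from $P$ has expected $P$-error at most $C_0d/(m_0+1)\le1/4$. So some multiset of $m_0$ examples from the support attains $P$-error at most $1/4$.

Give weight $1$ to each good example in $S_{\le m_k}$. For $6k$ rounds, choose such a multiset for the normalized weights, and double the weight of every example on which the resulting function errs. The final total weight is at most $(5/4)^{6k}m_k\le4^km_k$.

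Let $g_k\in\mathcal G_k$ be the median of the $6k$ functions. Each good example on which it errs has final weight at least $8^k$. Hence $g_k$ errs on at most $2^{-k}m_k$ good examples of $S_{\le m_k}$. If there are no good examples, any $g_k\in\mathcal G_k$ has this property.

A member of $\mathcal G_k$ is described by $6k$ multisets of indices. The number of descriptions is at most

$$
\binom{m_k+m_0}{m_0}^{6k}\le\exp(Cm_0k^2).
\tag{3}
$$

Each description uses at most $6km_0\le m_k/2$ indices, and its function $g$ is independent of the other examples in $S_{\le m_k}$. Let $\hat\tau$ be the empirical version of $\tau(g)$ on those other examples. The multiplicative Chernoff bound gives, with probability at least $1-\delta'$,

$$
\tau(g)\le2\hat\tau+\frac{16\log(1/\delta')}{m_k}.
$$

Take a union bound over descriptions, with total failure probability $2^{-k}\delta/3$ at level $k$. With probability at least $1-\delta/3$, for all $k\le K$,

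$$
\tau(g_k)\le4\cdot2^{-k}+Ck^24^{-k}\le C_12^{-k},
\tag{4}
$$

where $C_1\ge1$ is universal. Condition on a sample $S$ for which (4) holds.

**A chain with small score.** Let $j$ be the first index with $\xi(g_j)\ge2C_12^{-j}$, or let $j=K$ if there is none. Let $Q^*$ be the score of the chain $(g_1,\dots,g_j)$. The linear terms in the score telescope, so

$$
\mathbb EQ^*=\mathrm{Err}_{\eta+\beta}(g_j)+\sum_{k\le j}\lambda_kD_k,
\qquad
D_k=\mathbb P\{\ell^{\eta+\beta}(g_k;Z)\ne\ell^{\eta+\beta}(g_{k-1};Z)\}.
$$

For $2\le k\le j$, comparing both losses with that of $h$ gives

$$
D_k\le\tau(g_k)+\xi(g_k)+\tau(g_{k-1})+\xi(g_{k-1})\le\xi(g_k)+7C_12^{-k}.
$$

The final bound also holds for $k=1$, since $D_1\le1$. Now $\xi(g_k)<2C_12^{-k}$ for $k<j$, and $\lambda_j\le1/2$. Therefore

$$
\mathbb EQ^*\le\mathrm{Err}_\eta(h)+\Big(\tau(g_j)-\frac{\xi(g_j)}2\Big)+9C_1\epsilon\sum_{k\ge1}2^{-k/2}.
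$$

If the stopping condition holds at $j$, the term in parentheses is nonpositive by (4). Otherwise $j=K$, and the term is at most $C_1\epsilon$.

We have $Q^*\in[0,3]$, and this chain does not depend on $S'$. By Hoeffding's inequality, with probability at least $1-\delta/3$, its average score on $S'$ is at most $\mathrm{Err}_\eta(h)+C\epsilon$.

**Generalization bound.** Apply Lemma A.2 on $S'$, with parameter $\lambda_k$, to

$$
W(Z)=\ell^{\eta+\beta}(g;Z)-\ell^{\eta+\beta}(g';Z)
$$

for each $k\le K$, $g\in\mathcal G_k$ and $g'\in\mathcal G_{k-1}$. For $k=1$, the second term is $0$. By (3) and a union bound, with probability at least $1-\delta/3$, all these variables satisfy

$$
\mathbb EW\le\frac1n\sum_{Z\in S'}\Phi_{\lambda_k}(W(Z))+\frac{Cm_0k^2}{\lambda_kn}.
$$

Sum these inequalities along an arbitrary chain. The error of its last function exceeds its average score by at most

$$
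\frac{Cm_0}{\epsilon n}\sum_{k\ge1}k^22^{-k/2}\lesssim\epsilon .
$$

The selected chain has average score no larger than that of $(g_1,\dots,g_j)$. Hence, with probability at least $1-\delta$, the output satisfies $\mathrm{Err}_{\eta+\beta}(\hat f)\le\inf_{h'\in\mathcal H}\mathrm{Err}_\eta(h')+C\epsilon$. Rescaling $\epsilon$ completes the proof. ∎
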